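# Learning the Support of a Quantum State: Tangent Directions Do Not Determine the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumbreras and Tomamichel learn a $d$-dimensional pure state with regret $\mathcal O(d^3\log^2T)$ by estimating only tangent directions, and suggest extending this approach to low-rank problems. We determine how far such results can go. A learner tests fresh copies of a state of rank at most $r<d$ with rank-$r$ projectors, sees one bit per copy, and pays for every rejection. For fixed $d,r$ and $T\to\infty$, the minimax regret is $\Theta\big((r^2(d-r)^2+r^3)\log T\big)$, with absolute constants. The first term is of the order of the squared tangent dimension. For pure states it gives $d^2\log T$, which rules out the linear dependence on $d$ proposed as a target. The second term is the cost of normal directions, and it dominates when $d-r\ll\sqrt d$. In particular, finding the dark vector of a state of rank $d-1$ uses the same measurements as learning a pure state, yet has minimax regret $\Theta(d^3\log T)$ for all $T\ge d^{36}$. A known positive lower bound on the $r$-th eigenvalue removes the second term from the asymptotic rate.

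## I. Introduction

In the pure-state multi-armed quantum bandit [2, 3], a learner tests successive copies of an unknown pure state against its current guess. The same task makes sense for a source that emits states in an unknown $r$-dimensional subspace, such as a code space. At round $t$ the learner chooses a rank-$r$ projector $P_t$ and measures $\{P_t,Q_t\}$, where $Q_t=\mathbb I-P_t$, on a fresh copy of $\rho$. Its regret is

$$\operatorname{Regret}(T):=\sum_{t=1}^T\operatorname{Tr}(\rho Q_t).$$

A test that rejects with probability $p$ has entanglement infidelity $2p(1-p)$, so low regret also protects the quantum information carried by the copies.

For $r=1$, Lumbreras and Tomamichel [1] achieve regret $\mathcal O(d^3\log^2T)$. They estimate the tangent block $P\rho Q$, cancel the normal blocks $P\rho P$ and $Q\rho Q$, and pass a single scalar precision between epochs. They ask whether the dimension dependence of the lower bound $\Omega(d\log(T/d))$ of [3] can be reached, and they propose using their method under low-rank constraints. We answer the first question negatively. We also show that at high rank the tangent dimension no longer determines the regret.

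**Main result (informal theorem).** Let $m=d-r$. For fixed $d,r$ and all sufficiently large $T$, the minimax regret over states of rank at most $r$ is

$$\Theta\big((r^2m^2+r^3)\log T\big),$$

with absolute constants. If the $r$-th eigenvalue has a fixed, known, positive lower bound, the rate is instead $\Theta(r^2m^2\log T)$. For $m=1$ and no eigenvalue promise, the regret is $\Theta(d^3\log T)$ as soon as $T\ge d^{36}$.

Ranks $1$ and $d-1$ share the action manifold $\mathbb{CP}^{d-1}$, and in both cases the noise vanishes at the optimum. Their regrets nevertheless differ by a factor of order $d$.

The case $m=1$ is related to bandit principal component analysis. With exact feedback and adversarial losses, Kotłowski and Neu [4] prove a small-loss upper bound whose additive term is $d^3\log T$. The lower bounds in [4, 5], and those for bandit phase retrieval [6], concern $\sqrt T$ regret and do not cover noise that vanishes at the optimum. Lower bounds for single-copy tomography [7, 8, 9] charge for all copies, whereas here accepted copies are free.

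**Proof overview.** Our hard states have about $r/2$ large eigenvalues, about $r/2$ tiny ones, and a kernel vector hidden among the tiny ones. To see this vector, the learner must first find $\Omega(r)$ independent directions almost orthogonal to the large eigenspace. Each requires $\Omega(r\log T)$ nats. Our main tool shows that an adaptive learner obtains only $\mathcal O(1/r)$ nats per expected rejection. Together these give $r^3\log T$. The closest construction we know is that of Rajaraman and Han [10] for bandit convex optimization, where a hidden matrix must also be learned before a hidden vector.

For the upper bound we keep the epochs and symmetric probes of [1]. We replace the scalar hot start by a matrix, and the median of means by backtracking.

**Organization.** Section II fixes the model. Section III develops the information bounds and proves the tangent lower bound, and Section IV proves the $r^3$ lower bound. Section V constructs the local estimators. Section VI analyzes the algorithm and states the formal theorem. Section VII discusses what remains open.

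## II. Subspace Tests: Preliminaries

### A. Notation and conventions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_S$ for the projector onto a subspace $S$. A scalar added to an operator means that multiple of the identity. An *effect* is an operator $0\preceq F\preceq\mathbb I$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. All unspecified constants are absolute.

### B. Problem setting and objective

Fix $1\le r<d$, $m=d-r$ and $0\le\lambda\le1/r$. Let $\mathcal S(d,r,\lambda)$ be the set of states on $\mathbb C^d$ of rank at most $r$ whose $r$-th largest eigenvalue is at least $\lambda$. Thus $\lambda=0$ imposes only the rank constraint.

A policy knows $d,r,\lambda$ and chooses the rank-$m$ projector $Q_t$ from past outcomes and private randomness. It observes only $X_t\in\{0,1\}$, where the *rejection* $X_t=1$ has probability $p_t=\operatorname{Tr}(\rho Q_t)$. Expected regret is therefore the expected number of rejections. We study

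$$\mathcal R_T(d,r,\lambda):=\inf_{\text{policies}}\ \sup_{\rho\in\mathcal S(d,r,\lambda)}\mathbb E_\rho[\operatorname{Regret}(T)],$$

and write $\kappa:=\min\{T,1/\lambda\}$. In the lower bounds $\rho$ is drawn from a prior. By conditioning on the private randomness, we may then assume that the policy is deterministic.

## III. Posterior Fisher Information

Our lower bounds follow the Fisher information of the posterior along the observed history, as is done for other quantum problems in [11, 12]. We apply this idea to a Gaussian factor of the state and sum over its columns.

### A. A matrix potential

Let $B$ be an $n\times a$ matrix of independent standard complex Gaussians, with $1\le a<n$. Let $\partial$ denote the matrix of derivatives $\partial/\partial\overline{B_{i\alpha}}$. Suppose that, given $B$ and the history, $X_t$ is Bernoulli with mean $p_t(B)$.

For each history, assume that $p_t$ is real analytic on the full-rank matrices and that $\|\partial p_t\|_F^2/(p_t(1-p_t))$ has finite prior expectation. We read this ratio as zero where $p_t\in\{0,1\}$. Write $\mu_t$ and $\mathbb E_t$ for the posterior density and expectation after $t$ outcomes, and set

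$$Y_t:=\partial\log\mu_t,\qquad N_t:=\mathbb E_t[Y_tY_t^\dagger].$$

**Lemma 1.** We have $N_0=a\mathbb I$ and

$$\mathbb E_{t-1}N_t=N_{t-1}+\mathbb E_{t-1}\frac{\partial p_t\,(\partial p_t)^\dagger}{p_t(1-p_t)},\tag{1}$$

$$\mathbb E_t[BB^\dagger]\succeq a^2N_t^{-1},\tag{2}$$

$$I(B;X_1,\dots,X_t)\le a\,\mathbb E\log\det(N_t/a).\tag{3}$$

*Proof.* The function $\sqrt{\mu_t}$ is bounded by a multiple of $\sqrt{\mu_0}$. It is locally Lipschitz outside the rank-deficient matrices, which have real codimension at least four, and its gradient is square integrable. Hence it lies in the Sobolev space $H^1$, which justifies the calculations below.

The initial score is $Y_0=-B$. By Bayes' rule, $Y_t-Y_{t-1}$ is the score of the new outcome. It has mean zero given $B$ and the past, which gives (1).

Integration by parts gives $\mathbb E_t[BY_t^\dagger]=-a\mathbb I$. Therefore

$$\begin{pmatrix}\mathbb E_t[BB^\dagger]&-a\mathbb I\\-a\mathbb I&N_t\end{pmatrix}\succeq0.$$

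It follows that $N_t$ is invertible, and taking the Schur complement gives (2).

Let $\mu_\Sigma$ be the law of a matrix with independent centered complex Gaussian columns of covariance $\Sigma$. The Gaussian logarithmic Sobolev inequality [13] states that

$$\mathrm{KL}(\mu_t\|\mu_\Sigma)\le\mathbb E_t\|\Sigma^{1/2}(Y_t+\Sigma^{-1}B)\|_F^2=\operatorname{Tr}(\Sigma N_t)-2na+\mathbb E_t\operatorname{Tr}(B^\dagger\Sigma^{-1}B).$$

Add $\mathbb E_t\log(\mu_\Sigma/\mu_0)$ and choose $\Sigma=aN_t^{-1}$. This yields

$$\mathrm{KL}(\mu_t\|\mu_0)\le a\log\det(N_t/a)+\mathbb E_t\|B\|_F^2-na.$$

Averaging over histories proves (3). ∎

Inequality (2) is a form of the van Trees inequality, and (3) is a form of Efroimovich's inequality; see [14].

### B. The cost of the tangent directions

The trace of $N_t$ gives our first bound, which holds already for states with a flat spectrum.

**Theorem 2.** For all $T\ge1$ and $0\le\lambda\le1/r$,

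$$\mathcal R_T(d,r,\lambda)\ge\frac{r^2m^2}{2}\log\Big(1+\frac{2T}{rd^2\min\{r,m\}}\Big).$$

*Proof.* Take $n=d$, $a=\min\{r,m\}$ and $a'=d-a$, and let $\Pi$ project onto the range of $B$. If $r\le m$, put $\rho=\Pi/r$ and $J_t=Q_t$. Otherwise put $\rho=(\mathbb I-\Pi)/r$ and $J_t=P_t$. In both cases $J_t$ has rank $a'$, and

$$p_t=\frac1r\operatorname{Tr}(\Pi J_t),\qquad \partial p_t=\frac1r(\mathbb I-\Pi)J_tB(B^\dagger B)^{-1}.$$

Given $\Pi$, the matrix $BB^\dagger$ is complex Wishart on its range, with $d$ degrees of freedom, and is independent of the history. Its mean is $d\,\Pi$, and the mean of its pseudoinverse is $\Pi/a'$. Hence

$$\mathbb E_{t-1}\big[\|\partial p_t\|_F^2\,\big|\,\Pi\big]=\frac{\operatorname{Tr}(\Pi J_t)-\operatorname{Tr}[(\Pi J_t\Pi)^2]}{r^2a'}\le\frac{p_t(1-p_t)}{ra'},$$

where we used that $\Pi J_t\Pi$ has rank at most $r$. By (1), $\mathbb E\operatorname{Tr}N_t\le da+t/(ra')$.

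Cauchy–Schwarz gives $\operatorname{Tr}(J_{t+1}N_t^{-1})\ge a'^2/\operatorname{Tr}N_t$. Combining this with (2), Jensen's inequality and $a'\ge d/2$, we obtain

$$\mathbb E\,p_{t+1}\ge\frac{a^2a'^2}{rd\;\mathbb E\operatorname{Tr}N_t}\ge\frac{r^2m^2}{rad^2+2t}.$$

Sum over $0\le t<T$ and compare with an integral. ∎

### C. Information per rejection

A learner may refine different directions at different times, which the trace does not detect. The determinant does, and it gives a bound with no explicit dependence on the number of copies.

**Lemma 3.** Let $\sigma=BB^\dagger/\|B\|_F^2$ and $0\le u<1$. Suppose that

$$p_t=(1-u)\operatorname{Tr}(\sigma F_t)+uw_t,$$

where the effect $F_t$ and the number $w_t\in[0,1]$ are determined by the history. Then

$$I(B;X_1,\dots,X_T)\le\frac8a\,\mathbb E\sum_{t=1}^Tp_t .$$

*Proof.* The variable $Z=\|B\|_F^2$ is independent of $\sigma$ and the history jointly. It satisfies $\mathbb EZ=na$ and $\mathbb EZ^{-1}=1/(na-1)$.

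Write $F=F_t$ and $q=\operatorname{Tr}(\sigma F)$, so that $\partial q=(F-q)B/Z$. The positive operator $F^{1/2}\sigma F^{1/2}$ has trace $q$, so $F\sigma F\preceq qF$. The same argument applies to $\mathbb I-F$. Since $F-q=(1-q)F-q(\mathbb I-F)$,

$$(F-q)\sigma(F-q)\preceq2(1-q)^2qF+2q^2(1-q)(\mathbb I-F)\preceq2q(1-q)(F+q).$$

Concavity gives $p_t(1-p_t)\ge(1-u)q(1-q)$. The increment in (1) is therefore at most

$$\frac{2(1-u)}{na-1}\,(F+\mathbb E_{t-1}q).$$

By (2), $N_{t-1}^{-1}\preceq(n/a)\,\mathbb E_{t-1}\sigma$. Concavity of $\log\det$ now gives

$$\mathbb E_{t-1}\log\det N_t-\log\det N_{t-1}\le\frac{4n(1-u)}{a(na-1)}\,\mathbb E_{t-1}q\le\frac8{a^2}\,\mathbb E_{t-1}p_t .$$

Sum over $t$ and apply (3). ∎

## IV. The Cost of the Normal Directions

Throughout this section we assume $r\ge40$ and $\kappa\ge r^{36}$. Set

$$\xi=\kappa^{-1/9}\le r^{-4},\qquad\theta=\xi^2,\qquad\tau=\xi^6,\qquad\nu=\xi^8,$$

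$$n=r+1,\qquad a=\lceil r/2\rceil,\qquad j=\lfloor r/16\rfloor.$$

We count only the first $T'=\lfloor\kappa\rfloor$ rounds.

### A. A two-scale ensemble

Fix a subspace $\mathbb C^n\subseteq\mathbb C^d$ and draw a uniform unit vector $k\in\mathbb C^n$. Given $k$, let the $a$ columns of $B$ be independent standard Gaussians in $k^\perp\subset\mathbb C^n$. On $\mathbb C^n$ define

$$\sigma=\frac{BB^\dagger}{\|B\|_F^2},\qquad\rho=(1-r\nu)\sigma+\nu(\mathbb I-kk^\dagger).\tag{4}$$

Since $\nu\ge\lambda$, this state belongs to $\mathcal S(d,r,\lambda)$. By unitary invariance, given $B$ the vector $k$ is uniform on the unit sphere of $E=(\operatorname{ran}B)^\perp\subset\mathbb C^n$. Note that $\dim E>r/2$.

Let $F_t$ be the compression of $Q_t$ to $\mathbb C^n$, and put $q_t=\operatorname{Tr}(\sigma F_t)$. Because $m+n>d$, the effect $F_t$ has an eigenvalue equal to one. Use spectral decompositions to write each of $F_t$ and $\mathbb I-F_t$ as a sum of $n$ terms $ff^\dagger$ with $\|f\|\le1$. The resulting $2nT'$ *test vectors* depend only on the outcomes.

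We now record the directions in which the learner has avoided $\sigma$. Call round $t$ *quiet* if $\min\{q_t,1-q_t\}\le\tau$. In a quiet round, scan the $n$ test vectors of the effect whose expectation in $\sigma$ is at most $\tau$. *Keep* a scanned vector if its distance from the span of all previously kept vectors exceeds $\theta$.

Let $S_t$ be the span of the vectors kept through round $t$. It is determined by $B$ and $X_1,\dots,X_{t-1}$. Every vector scanned in round $t$ satisfies

$$f^\dagger\sigma f\le\tau,\qquad\operatorname{dist}(f,S_t)\le\theta.\tag{5}$$

Let $S$ be the span of the first $j$ kept vectors, or of all of them if there are fewer.

### B. The first directions miss the kernel

**Lemma 4.** $\Pr\big(\|\Pi_Sk\|^2\le\tfrac12\big)\ge\tfrac12$.

*Proof.* We compare the experiment with one that depends on $k$ only through the kept vectors. Choose a unit vector $e(S_t)\perp S_t$ by a fixed measurable rule, and put

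$$k_t=\Pi_{S_t}k+\sqrt{1-\|\Pi_{S_t}k\|^2}\;e(S_t).$$

If $S_t=\mathbb C^n$, put $k_t=k$. In the modified experiment, round $t$ uses (4) with the same $\sigma$ and with $k_t$ in place of $k$. Call its rejection probability $p_t'$.

Fix $B$, $k$ and a history. The difference

$$|p_t-p_t'|=\nu\,|k^\dagger F_tk-k_t^\dagger F_tk_t|$$

is unchanged when $F_t$ is replaced by $\mathbb I-F_t$. In a quiet round, (5) and $k-k_t\perp S_t$ give $|p_t-p_t'|\le4n\nu\theta$. In any other round, $|p_t-p'_t|\le\nu$ and $p_t(1-p_t)\ge\tau/4$. Thus in every round

$$\big(\sqrt{p_t}-\sqrt{p_t'}\big)^2+\big(\sqrt{1-p_t}-\sqrt{1-p_t'}\big)^2\le\min\Big\{2|p_t-p_t'|,\frac{(p_t-p_t')^2}{p_t(1-p_t)}\Big\}\le8n\xi^{10}.$$

By induction over rounds, the two transcript laws have Hellinger affinity at least $(1-4n\xi^{10})^{T'}\ge1-4n\xi$. Their total variation distance is at most $\sqrt{8n\xi}\le1/4$.

Now consider the modified experiment. Generate its outcomes from independent uniform variables, and condition on these and on $B$. Choose orthonormal vectors $e_1,\dots,e_j\in E$ successively, so that the projection onto $E$ of the $i$-th kept vector lies in $\operatorname{span}(e_1,\dots,e_i)$. Resolve any freedom by a fixed rule, also when there is no $i$-th vector.

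Until the $i$-th vector is kept, the experiment uses $k$ only through $e_1^\dagger k,\dots,e_{i-1}^\dagger k$. Hence these numbers determine $e_i$. By induction, given these numbers, the remaining component of $k$ has a uniform direction in the orthogonal complement of $e_1,\dots,e_{i-1}$ in $E$. So $(e_i^\dagger k)_{i\le j}$ has the law of $j$ fixed coordinates of a uniform unit vector in $E$.

Since $k\in E$, we have $\|\Pi_Sk\|^2\le\sum_{i\le j}|e_i^\dagger k|^2$. The right side has mean $j/\dim E\le1/8$, so it exceeds $1/2$ with probability at most $1/4$. Returning to the original experiment adds at most $1/4$. ∎

### C. The lower bound

A learner that finds few such directions keeps paying for the small eigenvalues. A learner that finds many has acquired much information about $B$, and Lemma 3 charges for it.

**Theorem 5.** If $r\ge40$ and $\kappa\ge r^{36}$, then $\mathcal R_T(d,r,\lambda)\ge c\,r^3\log\kappa$.

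*Proof.* Split the event of Lemma 4 into $\mathcal A$, on which fewer than $j$ vectors are kept, and $\mathcal B$, on which at least $j$ are kept. One of them has probability at least $1/4$.

Suppose first that $\Pr(\mathcal A)\ge1/4$. We claim that on $\mathcal A$ every round has $p_t\ge\nu/4$. If $q_t>\tau$, this follows from $p_t\ge\tau/2$. Otherwise a unit eigenvector $f$ of $F_t$ with eigenvalue one is scanned. By (5), $|k^\dagger f|\le2^{-1/2}+\theta$, and so $p_t\ge\nu(1-|k^\dagger f|^2)\ge\nu/4$.

The expected regret is thus at least $\nu T'/16\ge1/(32\xi)$. This suffices, because

$$\xi^{-1}=\xi^{-3/4}\,\xi^{-1/4}\ge\tfrac14r^3\log(1/\xi).$$

Suppose now that $\Pr(\mathcal B)\ge1/4$. On $\mathcal B$, the first $j$ kept vectors have Gram determinant at least $\theta^{2j}$. Projecting them onto $k^\perp$ multiplies this determinant by $1-\|\Pi_Sk\|^2\ge1/2$. The matrix $W$ whose columns are these projections therefore satisfies

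$$\det(W^\dagger W)\ge\theta^{2j}/2,\qquad\operatorname{Tr}(W^\dagger\sigma W)\le j\tau.\tag{6}$$

Let $\mathcal E\supseteq\mathcal B$ be the event that some $j$ test vectors, projected onto $k^\perp$, satisfy (6).

We bound the probability of $\mathcal E$ when $B$ is redrawn, given $k$, independently of the transcript. Fix $W$ satisfying the first condition in (6). The Gaussian matrix $B^\dagger W$ has density at most $\pi^{-aj}\det(W^\dagger W)^{-a}$. Moreover, $\|B\|_F^2$ is independent of $\sigma$ and is at most $2ra$ with probability at least $1/2$. The volume formula for a ball in $\mathbb C^{aj}$ gives

$$\begin{aligned}\Pr\big(\operatorname{Tr}(W^\dagger\sigma W)\le j\tau\big)&\le2\Pr\big(\|B^\dagger W\|_F^2\le2raj\tau\big)\\&\le\frac{2\,(2raj\tau)^{aj}}{(aj)!\,\det(W^\dagger W)^a}\le\Big(\frac{8er\tau}{\theta^2}\Big)^{aj}\le\xi^{aj}.\end{aligned}$$

There are at most $(2nT')^j\le\xi^{-10j}$ choices of test vectors, and $a\ge20$. After redrawing, $\mathcal E$ thus has probability at most $\xi^{aj/2}$. Data processing for relative entropy, applied to the indicator of $\mathcal E$, yields

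$$I(B;X_1,\dots,X_{T'}\mid k)\ge\frac{aj}{8}\log\frac1\xi-\log2\ge\frac{aj}{16}\log\frac1\xi.$$

Finally, given $k$, apply Lemma 3 on $k^\perp$ with $u=r\nu$ and $w_t=\operatorname{Tr}[F_t(\mathbb I-kk^\dagger)]/r$. The expected regret is at least $(a^2j/128)\log(1/\xi)$. The claim follows from $a\ge r/2$ and $j\ge r/32$. ∎

## V. Local Estimators and a Matrix Hot Start

For a rank-$r$ projector $P$ with range $V$, write

$$Q=\mathbb I-P,\qquad \ell=\ell(P)=\operatorname{Tr}(\rho Q),\qquad H=P\rho P,\qquad G=P\rho Q,\qquad D=Q\rho Q.$$

Operators on $V$ are extended by zero when needed. For unit vectors $x$ we will use

$$\big|\sqrt{x^\dagger\rho x}-\sqrt{x^\dagger Hx}\big|\le\sqrt\ell,\qquad\text{and}\qquad x^\dagger\rho x\ge\lambda-\ell\quad\text{if }x\in V.\tag{7}$$

The first is the triangle inequality. The second holds because $P\rho P$ and $\rho-\rho^{1/2}Q\rho^{1/2}$ have the same spectrum. Fix $\delta=1/100$, $\eta=1/200$ and $K=25$.

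### A. Probes and batches

For unit vectors $x\in V$ and $y\perp V$, put $z=y\cos\phi+x\sin\phi$. The *probe* $(x,y,\phi)$ is the test with rejection projector $Q-yy^\dagger+zz^\dagger$. Its rejection probability is

$$\ell+\sin^2\phi\,(x^\dagger Hx-y^\dagger Dy)+\sin(2\phi)\operatorname{Re}(x^\dagger Gy).\tag{8}$$

As in [1], the part that is odd in $x$ isolates the tangent block. We will also use the even part.

A *batch at level* $\varepsilon\in(0,1]$ consists of $n\ge1/\varepsilon$ independent tests. It is *cut off* as soon as its rejections exceed $100n\varepsilon$, so it never costs more than $101n\varepsilon$ rejections. By Chebyshev's inequality, a batch with average rejection probability at most $50\varepsilon$ is cut off with probability $\mathcal O(1/(n\varepsilon))$. One with average above $200\varepsilon$ is completed with probability $\mathcal O(1/(n\varepsilon))$.

Below, $\gamma\in(0,1]$ is an accuracy, $h\ge1$ is a repetition factor, and $C$ is a sufficiently large constant. The first estimator is the usual linear inversion for uniformly random directions [15].

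**Lemma 6.** Let $g$ be uniform on the unit sphere of $\mathbb C^s$. Suppose that a test indexed by $g$ has rejection probability $\varepsilon\,g^\dagger Ag$ after averaging over $\pm g$. Run a batch of $n=\lceil Chs^3/(\gamma^2\varepsilon)\rceil$ such tests at level $\varepsilon$, and set

$$\widehat A=\frac{s}{n\varepsilon}\sum_{t=1}^nX_t\big((s+1)g_tg_t^\dagger-\mathbb I\big).$$

With probability at least $1-\eta/h$, either the batch is completed and $\|\widehat A-A\|\le\gamma$, or it is cut off and $\operatorname{Tr}A>50s$.

*Proof.* By the cut-off bounds, it suffices to analyze the untruncated estimator when $\operatorname{Tr}A\le200s$. For a unit vector $w$, let $\chi=s((s+1)|w^\dagger g|^2-1)$. The identity

$$\mathbb E[(g^\dagger Ag)gg^\dagger]=\frac{A+\operatorname{Tr}A}{s(s+1)}$$

gives $\mathbb E[X\chi]=\varepsilon\,w^\dagger Aw$. Since $A\succeq0$, it also gives $\mathbb E(g^\dagger Ag)^2=\mathcal O(1)$.

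Using $\mathbb E|w^\dagger g|^{2i}\le i!/s^i$ and Cauchy–Schwarz, we get $\mathbb E|X\chi|^i\le\varepsilon\,i!\,(C's)^i$ for all $i\ge2$. Bernstein's inequality bounds the probability that $|w^\dagger(\widehat A-A)w|>\gamma/2$ by $2\exp(-cn\varepsilon\gamma^2/s^2)$. A union bound over a $1/4$-net of size at most $81^s$ completes the proof. ∎

With $s=1$ and the test $Q$ itself, this estimates $\ell$ to within $\gamma\varepsilon$.

### B. The tangent step

Call an operator $\widehat M$ on $V$ *$\beta$-accurate* at level $\varepsilon$ if

$$(1-\beta)(H+\varepsilon)\preceq\widehat M\preceq(1+\beta)(H+\varepsilon).$$

Given $\widehat M\succeq\varepsilon/2$ with orthonormal eigenvectors $x_i$ and eigenvalues $\mu_i$, choose $\sin^2\phi_i=\varepsilon/(4\mu_i)$. Fix an orthonormal basis $(y_l)$ of $V^\perp$. Form one batch at level $\varepsilon$ in which each of the $4rm$ probes $(\pm x_i,y_l,\phi_i)$ and $(\pm\mathrm ix_i,y_l,\phi_i)$ is repeated $n_0=\lceil Chrm/(\gamma^2\varepsilon)\rceil$ times. By (8), differences of the empirical frequencies give an estimate $\widehat G$ of $G$.

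**Lemma 7.** Suppose that $\ell\le2\varepsilon$ and $\widehat M$ is $\delta$-accurate. With probability at least $1-\eta/(hr)$, the batch is completed and

$$\|\widehat M^{-1/2}(\widehat G-G)\|_F\le\gamma\sqrt\varepsilon.\tag{9}$$

*Proof.* Each probe rejects with probability at most

$$\ell+z^\dagger\rho z\le3\ell+2\sin^2\phi_i\;x_i^\dagger Hx_i\le7\varepsilon.$$

A cut-off thus has probability $\mathcal O(1/(Chr^2m^2))$.

Let $\Delta$ range over the $4rm$ independent errors of the untruncated frequencies. They satisfy $\mathbb E\Delta^2\le7\varepsilon/n_0$ and, since $n_0\varepsilon\ge1$, $\mathbb E\Delta^4=\mathcal O(\varepsilon^2/n_0^2)$. As $\sin^2(2\phi_i)\ge\varepsilon/(2\mu_i)$, the square of the left side of (9) is at most $\sum\Delta^2/\varepsilon$. This sum has mean at most $28rm/n_0\le\gamma^2\varepsilon/2$ and variance $\mathcal O(rm/n_0^2)$. By Chebyshev's inequality, (9) fails with probability $\mathcal O(1/(C^2h^2rm))$. ∎

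A *fault* is a failure of the conclusion of Lemma 6 or Lemma 7 in a batch that satisfies its hypotheses.

A *Newton step* computes $\widehat G$ with $\gamma=\delta$. It returns the projector $P'$ whose kernel is the range of $Q-\widehat M^{-1}\widehat G$. Call the level $\varepsilon$ *regular* if $\rho$ has no eigenvalue in $(\delta\varepsilon/r,\ \varepsilon/\delta)$.

**Lemma 8.** Under the hypotheses of Lemma 7, a fault-free Newton step at a regular level gives $\ell(P')\le\varepsilon/4$.

*Proof.* Put $L=H+\varepsilon$ on $V$. For $\Gamma:V^\perp\to V$, define

$$\begin{aligned}\Phi(\Gamma)&=\operatorname{Tr}[(Q-\Gamma)^\dagger\rho(Q-\Gamma)]+\varepsilon\|\Gamma\|_F^2\\&=\ell-\|L^{-1/2}G\|_F^2+\|L^{1/2}(\Gamma-L^{-1}G)\|_F^2.\end{aligned}$$

The nonzero singular values of $Q-\Gamma$ are at least one, so $\ell(P')\le\Phi(\widehat M^{-1}\widehat G)$. Since $\Phi\ge0$, we also have $\|L^{-1/2}G\|_F^2\le2\varepsilon$. Accuracy and (9) then give

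$$\|L^{1/2}(\widehat M^{-1}\widehat G-L^{-1}G)\|_F\le2\delta\sqrt{2\varepsilon}+\delta\sqrt{2\varepsilon}.$$

Hence $\ell(P')\le\min\Phi+18\delta^2\varepsilon$.

Let the columns of $U$ be orthonormal eigenvectors spanning the eigenspaces of $\rho$ with eigenvalues at least $\varepsilon/\delta$. Then $\|QU\|_F^2\le2\delta$. The matrix $\Gamma_0=PU(U^\dagger PU)^{-1}U^\dagger Q$, taken to be zero if $U$ is empty, satisfies

$$\|\Gamma_0\|_F^2\le4\delta,\qquad U^\dagger(Q-\Gamma_0)=0.$$

By regularity, the other eigenvalues sum to at most $\delta\varepsilon$. Therefore $\Phi(\Gamma_0)\le(1+4\delta)\delta\varepsilon+4\delta\varepsilon\le6\delta\varepsilon$. Finally, $6\delta+18\delta^2<1/4$. ∎

### C. The hot start

Call a level *deep* if $\varepsilon\le10^{-8}\lambda$, and *shallow* otherwise. Deep levels are regular. The successor of $\varepsilon$ is $\varepsilon'=\varepsilon/2$ at a shallow level and $\varepsilon'=2^{-r}\varepsilon$ at a deep one.

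A *frame* at level $\varepsilon$ is a pair $(P,M)$ with $M\succeq\varepsilon$ on $V$. It is *good* if

$$\ell\le\varepsilon,\qquad M/K\preceq H+\varepsilon\preceq KM.$$

Any frame can be used to estimate $H$. Take independent uniform unit vectors $g\in V$ and $y\in V^\perp$, and use the probe with

$$x=\frac{M^{-1/2}g}{\|M^{-1/2}g\|},\qquad\sin^2\phi=\varepsilon\|M^{-1/2}g\|^2.$$

By (8), Lemma 6 applies with $A=M^{-1/2}(H-\ell/m)M^{-1/2}+\ell/\varepsilon$. Estimate both $A$ and $\ell$ with accuracy $\gamma$, and set $\widehat H=M^{1/2}(\widehat A-\widehat\ell/\varepsilon)M^{1/2}+\widehat\ell/m$. If both batches are completed without a fault, then

$$\pm(\widehat H-H)\preceq3\gamma M.\tag{10}$$

An *inspection* runs this procedure with $\gamma=\delta/(24K)$ and puts $\widehat M=\widehat H+\varepsilon$ on $V$. The frame *passes* if both batches are completed, $\widehat\ell\le3\varepsilon/2$ and $\widehat M\succeq M/(2K)$.

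**Lemma 9.** In a fault-free inspection the following hold.

1. A good frame passes.
2. If the frame passes, then $\ell\le2\varepsilon$ and $\widehat M$ is $\delta/2$-accurate.
3. If the frame passes and $\ell(P')\le\varepsilon'$, then $(P',\,P'\widehat MP'+\varepsilon'P')$ is good at level $\varepsilon'$.

*Proof.* A good frame has $\ell\le\varepsilon$ and $A\preceq K+1$, so neither batch is cut off. By (10), $\widehat M\succeq(1/K-3\gamma)M$, which proves the first claim. If a frame passes, (10) gives $\pm(\widehat M-H-\varepsilon)\preceq(\delta/4)\widehat M$, and $\ell\le\widehat\ell+\gamma\varepsilon$. This proves the second.

For a unit vector $x$ in the range of $P'$, put $u=x^\dagger\rho x$ and $v=x^\dagger\widehat Mx$. Accuracy and (7) give

$$v\le4u+10\varepsilon,\qquad u\le4v+4\varepsilon.$$

At a shallow level, $u+\varepsilon'$ and $v+\varepsilon'$ therefore differ by a factor of at most $21$. At a deep level, (7) gives $\varepsilon\le2\cdot10^{-8}u$, so they differ by a factor of at most $5$. ∎

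### D. Candidates for the next frame

After a frame passes, we construct $P'$ in one of two ways.

The *Newton candidate* at a shallow level is the result of one Newton step. At a deep level it is the result of $r$ successive steps, at levels $\varepsilon,\varepsilon/2,\dots,2^{1-r}\varepsilon$. Each step uses the compression of the same $\widehat M$ to the range of the current projector.

The *full candidate* is defined when the smallest eigenvalue $\mu$ of $\widehat M$ satisfies $\varepsilon/2\le\mu<3\varepsilon/\delta$. Let $x$ be a corresponding eigenvector, and let $\gamma=c/m$ with $c$ sufficiently small. Estimate $\ell$, $H$ and $G$ as above with this accuracy.

To estimate $D$, use the probes $(x,g,\phi)$ with $g$ uniform in $V^\perp$ and $\sin^2\phi=\varepsilon/(4\mu)\ge\delta/12$. By (8), Lemma 6 applies with $A$ equal to a scalar minus $D\sin^2\phi/\varepsilon$. Together with $\operatorname{Tr}D=\ell$, this determines $D$ to within $\mathcal O(\gamma\varepsilon)$ in operator norm. Assemble the blocks into a Hermitian matrix $\widehat\rho$, and let $P'$ project onto its top $r$ eigenvectors. With $h=1$, the cost is $\mathcal O(m^2(r^3+r^2m^2+m^3))=\mathcal O(d^6)$ rejections.

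**Lemma 10.** Suppose that a frame passes and no fault occurs. At a regular level, the Newton candidate is completed and satisfies $\ell(P')\le\varepsilon'/2$. At an irregular level, if the frame is good, the full candidate is defined, is completed, and satisfies the same bound.

*Proof.* For a regular shallow level this is Lemma 8.

At a deep level, argue by induction on the steps. For a unit vector $x$ in the current range, (7) shows that $u=x^\dagger\rho x$ satisfies $\varepsilon\le2\cdot10^{-8}u$. It also gives $|x^\dagger Hx-u|\le10^{-3}u$, where $H$ belongs to the inspected frame. The compression of $\widehat M$ is thus $\delta$-accurate at the current level. Lemma 8 applies at each step, and the last step gives $\ell(P')\le\varepsilon'/2$.

Now let the level be irregular, and hence shallow. If $\mu\ge3\varepsilon/\delta$, accuracy would give $H\succeq\varepsilon/\delta$ on $V$. By interlacing, all $r$ nonzero eigenvalues of $\rho$ would be at least $\varepsilon/\delta$, and the level would be regular. So the full candidate is defined. Its batches have average rejection probability at most $26\varepsilon$, so none is cut off.

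Combining (9), (10), the bound for $D$ and (7), and choosing $c$ small enough, we obtain on $\mathbb C^d$

$$\pm(\widehat\rho-\rho)\preceq\mathcal O(\gamma)(H+\varepsilon\mathbb I)\preceq\zeta(\rho+\varepsilon\mathbb I),\qquad\zeta=\frac1{16m}.$$

Let $Q_0$ be a rank-$m$ projector with $\rho Q_0=0$. Then

$$(1-\zeta)\ell(P')-\zeta m\varepsilon\le\operatorname{Tr}[\widehat\rho(\mathbb I-P')]\le\operatorname{Tr}(\widehat\rho Q_0)\le\zeta m\varepsilon,$$

which implies $\ell(P')\le\varepsilon/4$. ∎

## VI. Algorithm and Regret Analysis

### A. Epochs with backtracking

Making every epoch reliable enough for a union bound would introduce a factor that grows with $T$. Instead we allow errors and undo them, following the backtracking principle of noisy search [16].

**Algorithm.** Maintain a stack of frames. Its root, at depth $0$ and level $1$, is $(P,P)$ for an arbitrary rank-$r$ projector $P$. This frame is good. Each further depth has the successor level of the preceding one.

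An epoch works on the top frame, and ends as soon as it *advances* by pushing a frame or *retreats* by removing the top frame. A retreat at the root leaves the root in place. For $h=1,2,4,\dots,2^{\lceil\log_2d\rceil}$, the epoch makes the following *attempt*, with repetition factor $h$ and fresh copies.

1. Inspect the frame. Retreat if it does not pass.
2. Compute the Newton candidate $P'$. Retreat if a batch is undefined or cut off.
3. Estimate $\ell(P')$ at level $\varepsilon'$ with $\gamma=1/4$. If the batch is completed and the estimate is at most $3\varepsilon'/4$, advance to $(P',\,P'\widehat MP'+\varepsilon'P')$.

If these attempts do not end the epoch, make a final attempt with $h=1$ and the full candidate. Retreat if it does not advance.

**Theorem 11.** For every $\rho\in\mathcal S(d,r,\lambda)$ and $T\ge2$, this algorithm, which does not use $T$, satisfies

$$\mathbb E_\rho[\operatorname{Regret}(T)]=\mathcal O\big(r^2m^2\log T+r^3\log\kappa+d^7\log d\big).$$

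*Proof.* Given the past, an ordinary attempt contains a fault with probability at most $4\eta/h\le1/50$. The final attempt contains one with probability at most $7\eta$. An epoch therefore contains a fault with probability at most $15\eta<1/8$. By Lemmas 7, 9 and 10, a fault-free epoch never retreats from a good frame and never pushes a frame that is not good. Moreover, at a regular level every fault-free ordinary attempt ends the epoch.

We first count epochs. Let $v_i$ be the expected number begun at depth $i$ within $T$ rounds, allowing the last one to finish. Let $w_i$ be the expected number of these that retreat. A removed frame was either good, in which case the epoch that removed it had a fault, or was pushed by an epoch with a fault. Hence $w_i\le(v_i+v_{i-1})/8$, with $v_{-1}=0$.

The advances into a depth exceed the retreats from it by at most one. Therefore, also at the root,

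$$v_i\le1+w_i+w_{i+1}\le1+\tfrac12\sup_lv_l.$$

The supremum is at most $T$, so it is finite and $v_i\le2$ for every $i$.

Next we bound the cost of an epoch. An ordinary attempt costs $\mathcal O(h\Lambda)$ rejections, where $\Lambda=r^3+r^2m^2$ at a shallow level and $\Lambda=r^3m^2$ at a deep one. At a regular level, attempt $h=2^l$ is reached with probability at most $50^{-l}$, and the final attempt with probability at most $d^{-5}$. The expected cost is then $\mathcal O(\Lambda+d)=\mathcal O(\Lambda)$, whatever the frame. At an irregular level the cost is $\mathcal O(d\Lambda+d^6)=\mathcal O(d^6)$.

It remains to count levels. Entering a level $\varepsilon<1$ requires a completed batch of at least $1/\varepsilon$ tests, so only levels $\varepsilon\ge1/T$ are visited. Of these, $\mathcal O(1+\log\kappa)$ are shallow and at most $1+(\log_2T)/r$ are deep. Each nonzero eigenvalue makes at most $1+\log_2(r/\delta^2)$ levels irregular, so there are $\mathcal O(r\log d)$ irregular levels. Summing the costs proves the bound. ∎

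### B. A bound without the additive term

For $m=1$, a second argument gives the right rate at polynomial horizons. It is the counterpart, for Bernoulli feedback, of the additive term in [4]. The proof uses the information-ratio method [17] in a small-loss form; compare [18].

**Proposition 12.** For all $T\ge1$, $\ \mathcal R_T(d,r,0)\le80\,d^2rm\log(5T)+2$.

*Proof.* A volume argument for $d\times\min\{r,m\}$ isometries gives a $1/T$-net $\mathcal N$ of the rank-$m$ projectors in operator norm, with $\log|\mathcal N|\le4rm\log(5T)$. Assign to each $\rho$ a point $Q^*\in\mathcal N$ with $\operatorname{Tr}(\rho Q^*)\le1/T$.

Restrict the actions to $\mathcal N$. There are then finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayes regret for every finitely supported prior.

Fix a history, and let $\bar p(Q)$ be the posterior mean of $\operatorname{Tr}(\rho Q)$. If some $Q$ has $\bar p(Q)\le2/T$, play it. Such rounds contribute at most $2$ in total.

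Otherwise put $y_Q=Q/\bar p(Q)$, viewed as a vector in a real space of dimension $d^2$. The Kiefer–Wolfowitz theorem [19] gives a distribution $\pi$ on $\mathcal N$ whose second-moment operator $\Sigma=\mathbb E_\pi[y_Q\otimes y_Q]$ is invertible on the span of these vectors and satisfies $\langle y_Q,\Sigma^{-1}y_Q\rangle\le d^2$ for all $Q$. Play $Q$ with probability $z\pi(Q)/\bar p(Q)$. The normalizing constant $z$ equals the expected regret of this round.

For a possible value of $Q^*$, let $p^*(Q)$ be the posterior mean further conditioned on $Q^*$. Put

$$b(Q)=\frac{p^*(Q)}{\bar p(Q)},\qquad\Delta=\mathbb E_\pi(\sqrt b-1)^2,\qquad\omega(Q)=\langle y_{Q^*},\Sigma^{-1}y_Q\rangle.$$

Then $b(Q^*)\le1/2$, $|\omega|\le d^2$ and $\mathbb E_\pi\omega^2\le d^2$. The function $b-1=(\sqrt b-1)^2+2(\sqrt b-1)$ is linear in $y_Q$, so

$$\tfrac12\le|b(Q^*)-1|=|\mathbb E_\pi[\omega(b-1)]|\le d^2\Delta+2\sqrt{d^2\Delta}.$$

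This forces $\Delta\ge1/(20d^2)$.

The relative entropy between Bernoulli laws with means $p^*$ and $\bar p$ is at least $(\sqrt{p^*}-\sqrt{\bar p})^2$. The round therefore reveals at least $z/(20d^2)$ nats about $Q^*$ in expectation. By the chain rule, the total information is at most $\log|\mathcal N|$. ∎

### C. The minimax regret

We can now combine the bounds.

**Theorem 13.** There are absolute constants $c,C>0$ such that the following hold for all $1\le r<d$, with $m=d-r$.

1. For all sufficiently large $T$, depending on $d$,
$$c\,(r^2m^2+r^3)\log T\le\mathcal R_T(d,r,0)\le C\,(r^2m^2+r^3)\log T.$$
2. For $0<\lambda\le1/r$ and all sufficiently large $T$, depending on $d$ and $\lambda$,
$$c\,r^2m^2\log T\le\mathcal R_T(d,r,\lambda)\le C\,r^2m^2\log T.$$
3. For all $T\ge d^{36}$,
$$c\,d^3\log T\le\mathcal R_T(d,d-1,0)\le C\,d^3\log T.$$

The lower bounds in all three statements hold whenever $T\ge d^{36}$.

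*Proof.* For $T\ge d^{36}$, Theorem 2 gives a lower bound $c\,r^2m^2\log T$ for every $\lambda$. If $\lambda=0$ and $r\ge40$, Theorem 5 also gives $c\,r^3\log T$. If $r<40$, then $r^3\le40r^2m^2$. Since a maximum of two numbers is at least half their sum, all the lower bounds follow. Theorem 11 gives the first two upper bounds, and Proposition 12 gives the third. ∎

## VII. Discussion and Open Problems

For pure states, the asymptotic regret of [1] can be improved to $d^2\log T$ and no further. For general rank, the tangent dimension $2r(d-r)$ determines the worst-case rate up to constants exactly when $d-r=\Omega(\sqrt d)$. Below this threshold, the dominant cost comes from learning how the state is arranged inside its support, although that arrangement has no effect on which action is optimal.

The main remaining question concerns moderate horizons. We have not optimized the exponent $36$ or the additive term $d^7\log d$. Because of that term, Theorem 11 is guaranteed to match the lower bounds for general rank only once $\log T$ exceeds a polynomial in $d$. Likewise, it improves on the pure-state bound of [1] only for large $T$. We do not know whether spectra with many scales cause an additional cost at polynomial horizons.

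Our lower bounds also rely on the learner receiving one bit per copy. It would be useful to know which of the two terms survives if rejected copies may be measured further, or if a small quantum memory is available.

## References

[1] J. Lumbreras and M. Tomamichel, *Learning pure quantum states in any dimension (almost) without regret*, arXiv:2605.09019 (2026).

[2] J. Lumbreras, E. Haapasalo and M. Tomamichel, *Multi-armed quantum bandits: Exploration versus exploitation when learning properties of quantum states*, Quantum **6**, 749 (2022).

[3] J. Lumbreras, M. Terekhov and M. Tomamichel, *Learning pure quantum states (almost) without regret*, arXiv:2406.18370 (2024).

[4] W. Kotłowski and G. Neu, *Bandit principal component analysis*, COLT (2019), arXiv:1902.03035.

[5] M. Blanchard, D. Ostrovskii and A. Saha, *Bandit PCA with minimax optimal regret*, arXiv:2607.10936 (2026).

[6] T. Lattimore and B. Hao, *Bandit phase retrieval*, arXiv:2106.01660 (2021).

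[7] A. Lowe and A. Nayak, *Lower bounds for learning quantum states with single-copy measurements*, arXiv:2207.14438 (2022).

[8] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS (2023).

[9] A. Nayak and X. Zhou, *Optimal low-rank quantum state tomography with bounded-sample joint measurements*, arXiv:2609.10514 (2026).

[10] N. Rajaraman and Y. Han, *The price of hidden curvature: Improved lower bounds for bandit convex optimization*, arXiv:2607.18652 (2026).

[11] S. Chen, W. Gong, Q. Ye and Z. Zhang, *The log log jam in Gaussian state tomography*, arXiv:2607.12983 (2026).

[12] M. Liu, Z. Li and J. C. S. Lui, *Regret bounds for quantum linear bandits*, arXiv:2611.15237 (2026).

[13] L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math. **97**, 1061 (1975).

[14] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, *A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors*, ISIT (2019).

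[15] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *Fast state tomography with optimal error bounds*, J. Phys. A **53**, 204001 (2020).

[16] U. Feige, P. Raghavan, D. Peleg and E. Upfal, *Computing with noisy information*, SIAM J. Comput. **23**, 1001 (1994).

[17] D. Russo and B. Van Roy, *An information-theoretic analysis of Thompson sampling*, J. Mach. Learn. Res. **17** (2016).

[18] S. Bubeck and M. Sellke, *First-order Bayesian regret analysis of Thompson sampling*, ALT (2020).

[19] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math. **12**, 363 (1960).
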